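\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Yes}{\mathcal{Y}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\parahead}[1]{\medskip\noindent\textbf{#1}}

\title{What quantum samples add for entropy estimation\\ and other tolerant symmetric problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum sample of a distribution $p$ on $[n]$ is the garbage-free state $\sum_i\sqrt{p_i}\ket i$. Its analogue for a mixed state is the canonical purification. Access to these states can be exponentially more useful than access to an arbitrary purification, and Gur, Hsieh and Subramanian asked whether it speeds up entropy estimation and similar tasks. We prove the following.
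\begin{itemize}
\item For every tolerant symmetric problem about a fixed number of distributions, one mixed state, or a fixed number of commuting mixed states, the only useful extra information in quantum samples is the overlaps measured by the swap test. Given these overlaps, purified queries can replace garbage-free queries, and ordinary samples can replace quantum samples. The overhead is polylogarithmic in the complexity, polynomial in the inverse tolerance, and independent of $n$.
\item For fixed $\gamma>1$ and entropy at least one, the garbage-free query complexity of $\gamma$-multiplicative estimation is $\widetilde\Theta(n^{1/(2\gamma^2)})$ for Shannon entropy and $\widetilde\Theta(n^{1/\gamma^2})$ for von Neumann entropy.
\item Estimating Shannon entropy to additive error $\epsilon$, for $\epsilon$ between $n^{-1/4}$ and a small constant, takes $\Theta(n/(\epsilon\log^3 n))$ quantum samples. This is a factor $\Theta(\log^2 n)$ below the number of classical samples.
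\end{itemize}
We also locate the threshold at which the gap problem for statistical distance jumps from $O(1)$ quantum samples to nearly linearly many.
\end{abstract}

\tableofcontents

\section{Introduction}

The cost of estimating an entropy depends on how the input is supplied. A classical algorithm receives independent samples of a distribution $p$. A quantum algorithm is usually given a unitary that prepares a purification $\sum_i\sqrt{p_i}\ket{\psi_i}\ket i$, in which the states $\ket{\psi_i}$ are unknown garbage. A stronger assumption is that there is no garbage, so that the unitary prepares the \emph{quantum sample} $\sum_i\sqrt{p_i}\ket i$. For a density matrix $\rho$ the corresponding object is the canonical purification $\sum_{ij}(\sqrt\rho)_{ij}\ket i\ket j$. When $\rho$ is a Gibbs state, this is the thermofield double.

Removing the garbage can change a problem completely. Aharonov and Ta-Shma \cite{AT03} showed that quantum samples of efficiently samplable distributions suffice to solve every problem in $\mathsf{SZK}$. Uniformity testing needs $n^{\Omega(1)}$ purified queries, but only $O(1)$ quantum samples \cite{Bel19}. Lower bounds are correspondingly difficult. The usual arguments randomise the garbage or the phases, and a quantum sample has neither.

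Gur, Hsieh and Subramanian \cite{GHS21} gave sublinear quantum algorithms that estimate the Shannon and von Neumann entropies within a factor $\gamma$. They proved a polynomial lower bound for purified queries, and a lower bound of $\Omega(\sqrt{\log n})$ in the quantum samples model. They left open whether the latter model allows larger speedups, for entropy or for related tasks. We study the general form of their question:
\begin{center}
\emph{Which symmetric properties become easier to estimate\\ when the garbage is removed?}
\end{center}

\subsection{Main results}

We answer this question for all problems that tolerate a small perturbation of the input. Entropy estimation is such a problem, because entropy is continuous.

An \emph{input} is a tuple $(\rho_1,\dots,\rho_k)$, where $k$ is fixed. In the \emph{classical setting} the $\rho_a$ are distributions on $[n]$, viewed as diagonal matrices, and the symmetries are the permutations of $[n]$. In the \emph{quantum setting} they are $n\times n$ density matrices, and the symmetries are simultaneous unitary conjugations. A set of inputs is \emph{symmetric} if it is invariant under the symmetries. An input is \emph{commuting} if the $\rho_a$ commute. This is automatic in the classical setting and when $k=1$. Two inputs are \emph{$\epsilon$-close} if corresponding components have trace distance at most $\epsilon$.

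An algorithm in the quantum samples model has \emph{cost $T$} if it makes at most $T$ queries to garbage-free preparation unitaries, and uses at most $T^2$ further copies of each quantum sample. Section~\ref{sec:models} gives the details.

\subsubsection{Only the overlaps help}

Put $\rho_0=I/n$, and define the \emph{overlap matrix} of the input by
\[
\Gamma_{aa'}=\Tr\bigl(\sqrt{\rho_a}\sqrt{\rho_{a'}}\bigr),\qquad 0\le a,a'\le k .
\]
Its entries are nonnegative inner products of quantum samples. Swap tests therefore estimate them to precision $\delta$ from $\poly(1/\delta)$ copies.

\begin{theorem}\label{thm:main}
For every $k$ there are constants $c,C>0$ such that the following holds in both settings. Let $T\ge1$, $0<\epsilon<1$ and $L=\log(4T)/\epsilon$. Let $\Yes$ and $\No$ be symmetric sets of commuting inputs. Suppose that an algorithm of cost $T$ in the quantum samples model accepts every input $\epsilon$-close to $\Yes$ and rejects every input $\epsilon$-close to $\No$.

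Then $\Yes$ can be distinguished from $\No$ using the entries of $\Gamma$ to precision $c\epsilon^2$, together with either $TL^C$ purified queries or $T^2L^C$ ordinary samples.
\end{theorem}

Thus a tolerant algorithm has no need for more than $\poly(1/\epsilon)$ quantum samples, however large $n$ and $T$ are. For one distribution or one mixed state, they serve only to measure a single number, the fidelity $\Tr\sqrt\rho/\sqrt n$ with the maximally mixed state. In the quantum setting with $k\ge2$, the hypothesis refers to all nearby inputs, including those that do not commute. The theorem concerns queries and samples, and does not bound the running time.

\subsubsection{Multiplicative entropy estimation}

\begin{theorem}\label{thm:mult}
Fix $\gamma>1$, and consider inputs of entropy at least $1$. In the quantum samples model, estimating the entropy within a factor $\gamma$ takes
\begin{enumerate}
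\item $\widetilde\Theta(n^{1/(2\gamma^2)})$ queries, or $\widetilde\Theta(n^{1/\gamma^2})$ copies, for the Shannon entropy of a distribution;
\item $\widetilde\Theta(n^{1/\gamma^2})$ queries, or $\widetilde\Theta(n^{2/\gamma^2})$ copies, for the von Neumann entropy of a mixed state.
\end{enumerate}
The upper bounds need only purified queries or ordinary samples, respectively. The lower bounds hold even if the entropy is promised to be at least $\gamma^{-2}\log n-O(\log\log n)$.
\end{theorem}

So quantum samples give no polynomial speedup for either entropy. Since the lower bounds hold in the stronger model, they also close the gaps left in \cite{GHS21} for purified queries.

\subsubsection{A threshold for statistical distance}

The algorithm of \cite{AT03} decides whether two distributions are close or far by measuring their overlap. We show that once the overlap stops deciding the question, no efficient algorithm exists.

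\begin{theorem}\label{thm:dist}
Fix $0<\tau_0<\tau_1<1$, and consider deciding whether $\frac12\|\rho_1-\rho_2\|_1$ is at most $\tau_0$ or at least $\tau_1$. If $\tau_1^2>\tau_0(2-\tau_0)$, then $O(1)$ quantum samples suffice. If $\tau_1^2<\tau_0(2-\tau_0)$, then the cost is $\widetilde\Omega(\sqrt n)$ for distributions and $\widetilde\Omega(n)$ for mixed states.
\end{theorem}

\subsubsection{The exact advantage for additive estimation}

The results above leave room for a polylogarithmic advantage. For Shannon entropy there is one, and we determine it up to constants.

\begin{theorem}\label{thm:add}
There is a constant $\epsilon_0>0$ such that, for $n^{-1/4}\le\epsilon\le\epsilon_0$, the number of copies of $\sum_i\sqrt{p_i}\ket i$ that is necessary and sufficient to estimate $H(p)$ to additive error $\epsilon$ is
\[
\Theta\Bigl(\frac{n}{\epsilon\log^3 n}\Bigr).
\]
\end{theorem}

In the same range, the classical sample complexity is $\Theta(n/(\epsilon\log n))$ \cite{VV11,JVHW15,WY16}.

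\subsection{Related work}

Table~\ref{tab:comp} compares Theorem~\ref{thm:mult} with the bounds in the paper that posed the question.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Entropy & Lower bound \cite{GHS21} & Upper bound \cite{GHS21} & This work\\
\midrule
Shannon & $\Omega(\sqrt{\log n})$ & $\widetilde O(n^{(1+\eta)/(2\gamma^2)})$ & $\widetilde\Theta(n^{1/(2\gamma^2)})$\\
von Neumann & $\Omega(\sqrt{\log n})$ & $\widetilde O(n^{1/2+(1+\eta)/(2\gamma^2)})$ & $\widetilde\Theta(n^{1/\gamma^2})$\\
\bottomrule
\end{tabular}
\caption{Queries for $\gamma$-multiplicative estimation in the quantum samples model. The upper bounds of \cite{GHS21} assume entropy $\Omega(\gamma+1/\eta)$.}
\label{tab:comp}
\end{table}

\parahead{Lower bounds with quantum samples.}
The closest earlier results concern uniform distributions on subsets. Aaronson, Kothari, Kretschmer and Thaler \cite{AKKT20} showed that telling support size $w$ from $2w$ takes $\Theta(\min\{w^{1/3},\sqrt{n/w}\})$ quantum samples and reflections. This gives a bound of $\Omega(n^{1/5})$ for entropy estimation with small constant additive error. Random subset states of intermediate size also look Haar random \cite{GB23,JMW23}, which rules out efficient multiplicative estimation from copies. Such instances cannot give the exponents in Theorem~\ref{thm:mult}, because counting collisions reveals a support size $w$ after $O(\sqrt w)$ samples. For subset states, \cite{GB23} singles out collisions and the overlap with the uniform state as the two available tests. Theorem~\ref{thm:main} is a statement of this kind for all tolerant symmetric problems.

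\parahead{Weaker input models.}
Classical multiplicative estimation was settled, up to $n^{o(1)}$ factors, in \cite{BDKR05,Val11}. For quantum queries and additive error see \cite{GL20,BKT20}, and for moment matching with frequency vector oracles see \cite{KMSS26}. Nearly quadratic lower bounds for von Neumann entropy from ordinary copies were proved in \cite{FOW26,Wan26}, and the optimal rate is now known \cite{CGW26}. These bounds pass to purified queries by sample-to-query lifting \cite{WZ23,TWZ25}. Lifting uses the freedom to choose the purification, so it does not reach the canonical one.

\parahead{Techniques.}
Our plan is that of Valiant \cite{Val11}, who proved a low-frequency blindness theorem for classical samples and deduced a canonical tester. The idea of matching moments by adding a little mass just above the threshold is also his. Placing moment-matched variables along Haar-random directions is an idea of Wang \cite{Wan26}. Coherent states have served as a substitute for pure states in \cite{AL14,BGN18}. The estimator in Theorem~\ref{thm:mult} adapts that of \cite{BDKR05,GHS21}. Theorem~\ref{thm:add} uses the polynomial approximation method of \cite{CL11,JVHW15,WY16}.

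Two ingredients are specific to quantum samples. First, we match moments of the \emph{amplitudes}. Those of degree one and two are the entries of $\Gamma$, and all higher ones can be corrected by a small perturbation. Second, a canonical purification is pure, so it has no noise of its own in which to hide a rank-one change. We add a small Gaussian Hermitian matrix to $\sqrt\rho$, and show by an exact calculation that this hides the change at the optimal scale.

\section{Preliminaries and notation}

We write $\log$ for the base-two logarithm, $|\cdot|$ for the Euclidean norm on $\R^k$, and $\|\cdot\|_p$ for Schatten norms. The unit point mass at $z$ is $\mathbf 1_z$, and $\|\mu\|$ is the total variation norm of a signed measure. Algorithms succeed with probability at least $2/3$. Implicit constants depend only on $k$, and on $\gamma,\tau_0,\tau_1$ where these occur. A tilde hides factors polylogarithmic in $n$. To treat the two settings together, put
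\[
\chi=1\ \text{ in the classical setting},\qquad \chi=2\ \text{ in the quantum setting}.
\]

A commuting input has a common eigenbasis $v_1,\dots,v_n$. Its \emph{amplitude list} consists of the vectors $x_1,\dots,x_n\in\R_{\ge0}^k$ with $x_{i,a}=\sqrt{\bra{v_i}\rho_a\ket{v_i}}$. Thus
\begin{equation}\label{eq:moments}
\sum_i|x_i|^2=k,\qquad \sum_i x_{i,a}=\sqrt n\,\Gamma_{0a},\qquad \sum_i x_{i,a}x_{i,a'}=\Gamma_{aa'} .
\end{equation}
The list, up to reordering, determines the orbit of the input under the symmetries. We use the standard inequalities \cite{Hol72}
\begin{equation}\label{eq:holevo}
1-\Tr\sqrt\rho\sqrt\sigma\ \le\ \tfrac12\|\rho-\sigma\|_1\ \le\ \sqrt{1-(\Tr\sqrt\rho\sqrt\sigma)^2}\ \le\ \|\sqrt\rho-\sqrt\sigma\|_2 .
\end{equation}

\subsection{Input models}\label{sec:models}

An \emph{ordinary sample} is a copy of some $\rho_a$. A \emph{purified query} is a call to a unitary that prepares an arbitrary purification of some $\rho_a$, or to its inverse.

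We identify a diagonal matrix with a vector in $\C^n$ in the classical setting, and a matrix with a vector in $\C^n\otimes\C^n$ in the quantum setting. The \emph{quantum sample} of $\rho_a$ is then the unit vector $\sqrt{\rho_a}$. A \emph{garbage-free query} is a call to a unitary $U_a$ that maps the first computational basis vector to $\sqrt{\rho_a}$, or to its inverse, transpose or conjugate. All queries may be controlled, and an algorithm must succeed for every valid choice of the unitaries.

Let $V$ be the real Euclidean space of $k$-tuples of real diagonal matrices in the classical setting, or of Hermitian matrices in the quantum setting. It carries the Hilbert--Schmidt inner product. For $z\in\R^k$ and a unit vector $v$, we write $z\otimes vv^\dagger$ for the tuple $(z_a vv^\dagger)_{a\le k}$.

\subsection{Algorithmic tools}

\parahead{Coherent states.}
For a vector $\xi$ in a finite-dimensional Hilbert space, let $\Phi(\xi)$ be the projector onto the Fock space vector
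\[
e^{-\|\xi\|^2/2}\bigoplus_{j\ge0}\xi^{\otimes j}/\sqrt{j!}.
\]
We use the following standard facts \cite{WPG12}.
\begin{enumerate}
\item $\Phi(\xi\oplus\xi')=\Phi(\xi)\otimes\Phi(\xi')$, and beam splitters convert $\Phi(\xi)$ into $\Phi(\xi/\sqrt3)^{\otimes3}$.
\item For each $\xi_0$, a displacement unitary maps $\Phi(\xi)$ to $\Phi(\xi+\xi_0)$ for all $\xi$.
\item Measuring $j$ gives a Poisson variable of mean $\|\xi\|^2$, and leaves $j$ copies of $\xi/\|\xi\|$. Conversely, this Poisson mixture of copies equals $\E_\phi\Phi(e^{\mathrm i\phi}\xi)$ for a uniform phase $\phi$.
\item Heterodyne measurement returns the coordinates $\xi_i$ plus independent standard complex Gaussians. Homodyne measurement at angle $\phi$ returns the numbers $2\operatorname{Re}(e^{-\mathrm i\phi}\xi_i)$ plus independent standard real Gaussians.
\end{enumerate}

\parahead{Sampling from the amplitude list.}

\begin{lemma}\label{lem:sample}
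Let $0<h,\eta<1/2$. For a commuting input, one can generate $z\in[0,1]^k$ that can be coupled with an index $i$ of law $|x_i|^2/k$ so that $\Pr[|z-x_i|>h]\le\eta$. Up to factors polynomial in $1/\eta$ and $\log(1/h)$, this takes $h^{-\chi}$ purified queries or $h^{-2\chi}$ ordinary samples.
\end{lemma}

\begin{proof}
Prepare $\rho_a$ for a uniformly random $a\in[k]$. The result is the mixture of the $v_i$ with weights $|x_i|^2/k$.

In the classical setting, measure $i$. Amplitude estimation \cite{BHMT02} with $M$ queries finds each $x_{i,a}$ to precision $O(1/M)$. The square root of an empirical frequency from $M^2$ samples has the same precision.

In the quantum setting, run phase estimation for each Hamiltonian $\rho_a$ on $v_i$, to precision $h^2/k$, and take square roots. Evolution for time $t$ takes $\widetilde O(t)$ purified queries \cite{LC19}. It can also be implemented to error $\eta$ with $O(t^2/\eta)$ copies \cite{LMR14,KLLOY17}.
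\end{proof}

\section{A canonical tester for quantum samples}

The following definition describes what a tolerant algorithm can see.

\begin{definition}
Two commuting inputs are \emph{$(\beta,\delta)$-similar} if their overlap matrices differ by at most $\delta$ in every entry, and their amplitude lists $x,y$ can be ordered so that
\begin{equation}\label{eq:heavy}
\sum_{i:\ \max(|x_i|^2,|y_i|^2)>\beta}|x_i-y_i|^2\le\delta^2 .
\end{equation}
\end{definition}

Similar inputs remain similar when $\beta$ increases. Apart from their contribution to $\Gamma$, the entries below the threshold are unconstrained. Our central lemma is proved in Section~\ref{sec:lower}.

\begin{lemma}[Blindness]\label{lem:blind}
For every $k$ there are $c,C>0$ with the following property. Let $T\ge1$ and $0<\epsilon<1$, and set
\[
L=\log(4T)/\epsilon,\qquad \delta=c\epsilon^2,\qquad \beta=T^{-2/\chi}L^{-C}.
\]
If two commuting inputs are $(\beta,\delta)$-similar, then no algorithm of cost $T$ accepts all inputs $\epsilon$-close to the orbit of the first and rejects all inputs $\epsilon$-close to the orbit of the second.
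\end{lemma}

In this section we give a matching algorithm and deduce Theorems~\ref{thm:main}--\ref{thm:dist}.

\subsection{Learning the heavy entries}

Fix $\beta$ and $0<\theta<1/4$. Say that a distribution $P$ on $\R^k$ \emph{fits} a list $x$ if $z\sim P$ can be coupled with an index $i$ of law $|x_i|^2/k$ so that
\[
\Pr\bigl[\,|z-x_i|\le\theta\max(|x_i|,\sqrt\beta)\,\bigr]\ge1-\theta .
\]

\begin{lemma}\label{lem:fit}
If one distribution fits both $x$ and $y$, then the lists can be ordered so that the left side of \eqref{eq:heavy} is $O(\theta)$.
\end{lemma}

\begin{proof}
Glue the two couplings to obtain a joint law $\pi_{ij}$ of the two indices. Put $M_{ij}=\max(|x_i|,|y_j|)$. With probability at least $1-2\theta$ we have $|x_i-y_j|\le2\theta\max(M_{ij},\sqrt\beta)$. Call $(i,j)$ good if this holds and $M_{ij}^2>\beta$. Set $f_{ij}=k\pi_{ij}/M_{ij}^2$ on good pairs and $f_{ij}=0$ otherwise.

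All row and column sums of $f$ are at most $1$. By Birkhoff's theorem there is a random partial matching that contains each $(i,j)$ with probability $f_{ij}$. The expected sum of $|x_i-y_j|^2$ over its pairs is at most $4k\theta^2$.

Call an entry heavy if its squared norm exceeds $\beta$. On good pairs $|x_i|\ge(1-2\theta)M_{ij}$, so
\[
\sum_{x_i\text{ heavy}}|x_i|^2\sum_j f_{ij}\ \ge\ (1-4\theta)\Bigl(\sum_{x_i\text{ heavy}}|x_i|^2-2k\theta\Bigr).
\]
Hence the unmatched heavy entries of $x$ have expected total squared norm at most $6k\theta$. The same holds for $y$.

Fix a matching for which these three quantities sum to $O(\theta)$, and extend it arbitrarily to a bijection. An added pair with a heavy entry contributes at most $2M_{ij}^2$, and $M_{ij}$ is the norm of a previously unmatched heavy entry. The total is therefore $O(\theta)$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

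Take $\beta$ and $\delta$ from Lemma~\ref{lem:blind}, and suppose that we are given $\Gamma$ to precision $\delta/2$. Let $\theta$ be a small constant multiple of $\delta^2$, so that the bound in Lemma~\ref{lem:fit} is at most $\delta^2$. The tester is as follows.
\begin{enumerate}
\item Run Lemma~\ref{lem:sample} with $h=\theta\sqrt\beta/(4k)$ and $\eta=\theta/2$. Round each coordinate of the output down to the grid $\{0\}\cup\{h(1+\theta/4)^j:j\ge0\}$.
\item Repeat enough times that, with probability $0.9$, the empirical distribution $\widehat P$ of the rounded outputs is within total variation distance $\theta/2$ of their law.
\item Accept if $\widehat P$ fits the list of some member of $\Yes$ whose overlap matrix is within $\delta/2$ of the given estimate.
\end{enumerate}

\parahead{Correctness.}
If $|z-x_i|\le h$, then the rounded vector is within $h+\sqrt k\,h+\theta(|x_i|+h)/4$ of $x_i$. This is at most $\theta\max(|x_i|,\sqrt\beta)$. So with probability $0.9$, $\widehat P$ fits the input. On this event, an input in $\Yes$ is accepted. If an input in $\No$ were accepted, Lemma~\ref{lem:fit} would make it $(\beta,\delta)$-similar to a member of $\Yes$. Both sets are symmetric, so the assumed algorithm would contradict Lemma~\ref{lem:blind}.

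\parahead{Complexity.}
There are $O(\theta^{-1}\log(1/h))^k=L^{O(1)}$ possible rounded outputs, so $L^{O(1)}$ repetitions suffice. Since $h^{-\chi}=TL^{O(1)}$, the tester uses $TL^{O(1)}$ purified queries or $T^2L^{O(1)}$ ordinary samples. \qed

\subsection{Proving Theorems~\ref{thm:mult} and~\ref{thm:dist}}

Throughout this subsection $n$ is sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
We first prove the lower bounds. Take $\epsilon=1/\log n$ and $\delta=c\epsilon^2$. Consider the maximally mixed states of ranks
\[
n_1=\lfloor\delta^2n\rfloor\qquad\text{and}\qquad n_0=\lfloor n_1^{1/\gamma^2}/17\rfloor .
\]
Their overlaps with $I/n$ lie in $[0,\delta]$, and no eigenvalue exceeds $1/n_0$. So they are $(1/n_0,\delta)$-similar.

A perturbation of size $\epsilon$ changes the entropy by at most $\epsilon\log n+1=2$ \cite{Aud07}. Since $\gamma(\log n_0+2)<(\log n_1-2)/\gamma$, a $\gamma$-multiplicative estimator separates the $\epsilon$-neighbourhoods of the two orbits. All states in these neighbourhoods have entropy at least $\gamma^{-2}\log n-O(\log\log n)$. By Lemma~\ref{lem:blind} the cost satisfies $T^{2/\chi}L^C>n_0$, so $T=\widetilde\Omega(n^{\chi/(2\gamma^2)})$. An algorithm with $N$ copies and no queries has cost $\sqrt N$, which gives the bounds on copies.

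For the upper bounds, let $S\ge1$ be the entropy, and put
\[
\ell'=\log(n\log n),\qquad \ell=\Bigl(\frac1{\gamma^2}+\frac3{\log n}\Bigr)\ell',\qquad
A=\sum_i x_i^2\,\varphi(x_i),
\]
where $\varphi(t)=\min\{\ell,\log(1/t^2)\}$. Clearly $A\le S$. Let $w$ be the total weight of the eigenvalues below $2^{-\ell}$. They contribute $w\ell$ to $A$, and at most $w\log(n/w)\le w\ell'+1/\log n$ to $S$. Since $\ell\le\ell'$, it follows that $A\ge(\ell/\ell')S-1/\log n$.

On $[0,1]$ the function $\varphi$ is bounded by $\ell$ and is $O(2^{\ell/2})$-Lipschitz. Apply Lemma~\ref{lem:sample} with $h=2^{-\ell/2}/\log^2n$ and $\eta=1/\log^3n$, and average $\varphi(z)$ over $\poly(\log n)$ runs. With probability $2/3$ the average $\widetilde A$ is within $1/\log n$ of $A$. The output $\gamma(\widetilde A-1/\log n)$ is then at most $\gamma S$, and at least
\[
\gamma S\,(\ell/\ell'-3/\log n)=S/\gamma .
\]
Finally, $1/h=\widetilde O(n^{1/(2\gamma^2)})$.
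\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
By \eqref{eq:holevo}, close pairs have $\Gamma_{12}\ge1-\tau_0$ and far pairs have $\Gamma_{12}\le(1-\tau_1^2)^{1/2}$. If $\tau_1^2>\tau_0(2-\tau_0)$, these ranges are separated, and $O(1)$ swap tests suffice.

If $\tau_1^2<\tau_0(2-\tau_0)$, choose $g$ strictly between $1-\tau_0$ and $(1-\tau_1^2)^{1/2}$, and put $t=\sqrt{1-g^2}$. The two pairs
\[
\bigl((g,1-g,0),\ (g,0,1-g)\bigr)\qquad\text{and}\qquad
\bigl((\tfrac{1+t}2,\tfrac{1-t}2,0),\ (\tfrac{1-t}2,\tfrac{1+t}2,0)\bigr)
\]
both have overlap $g$. Their distances are $1-g<\tau_0$ and $t>\tau_1$. Fix a constant $\epsilon$ smaller than half of each margin, and let $\delta=c\epsilon^2$. Split each of the three labels evenly into $m=\lfloor\delta^2n/3\rfloor$ labels. This preserves the distances and the overlap $g$, and makes all overlaps with $I/n$ at most $\delta$. The resulting inputs are $(2/m,\delta)$-similar, so Lemma~\ref{lem:blind} gives $T=\widetilde\Omega(n^{\chi/2})$.
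\end{proof}

\section{Lower bounds}\label{sec:lower}

We now prove Lemma~\ref{lem:blind}. We first replace the algorithm by a measurement of one coherent state. We then show that this state barely changes when one random entry of the amplitude list is replaced by another with the same low moments. Finally, we perturb two similar inputs so that a sequence of such replacements connects them.

\subsection{From queries to a coherent state}

Call $X\in V$ \emph{admissible} if every $X_a$ is positive semidefinite and $1/2\le\|X_a\|_2\le2$. It then defines the input $\rho(X)=(X_a^2/\|X_a\|_2^2)_{a\le k}$, whose quantum samples are the vectors $X_a/\|X_a\|_2$.

\begin{lemma}\label{lem:coherent}
For every algorithm of cost $T$ there are a number $N=\Theta(T^2)$ and a two-outcome measurement with the following property. For every admissible $X$, the measurement accepts $\Phi(\sqrt N X)$ with probability within $0.01$ of the probability that the algorithm accepts $\rho(X)$, for some valid choice of oracles.
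\end{lemma}

\begin{proof}
Treat each $a$ separately. Let $e$ be the first basis vector, let $s=\|X_a\|_2$, and let $w$ be the unit vector along $X_a+se$. Since $\langle e,X_a\rangle\ge0$, the reflection $U_a=2ww^\dagger-I$ maps $e$ to $X_a/s$. So it is a valid oracle, and it is its own inverse. Its transpose and conjugate equal $U_a$ in the classical setting. In the quantum setting they equal $U_a$ conjugated by the swap of the two registers, because $w$ is a Hermitian matrix. It therefore suffices to simulate controlled-$U_a$.

Split $\Phi(\sqrt NX_a)$ into three copies of $\Phi(\sqrt MX_a)$, where $M=N/3$. Counting particles in the first gives a Poisson number of quantum samples, with mean at least $M/4$. Counting particles in the second gives a number $J$, and $\hat s=\sqrt{J/M}$ satisfies
\[
\E(\hat s-s)^2\le\E(\hat s^2-s^2)^2/s^2=1/M .
\]
Displace the third by $\sqrt M\hat se$ and count particles. This gives a Poisson number of copies, with mean at least $M/4$, of the unit vector $w'$ along $X_a+\hat se$. We have $\|w-w'\|\le4|\hat s-s|$.

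The controlled reflection about $w'$ can be implemented to diamond-norm error $\eta$ using $O(1/\eta)$ copies of $w'$ \cite{LMR14,KLLOY17}. The expected total error over $T$ queries is $O(T\eta+T/\sqrt M)$. Take $\eta$ to be a small multiple of $1/T$, and then $M$ a large multiple of $T^2$. The error, plus the probability of obtaining too few copies, is then at most $0.01$.
\end{proof}

\subsection{Replacing one entry}

Let $G$ be a standard Gaussian vector in $V$. For $s>0$ and $\xi\in V$, put
\[
\omega_s(\xi)=\E\,\Phi(\xi+\sqrt s\,G).
\]

\begin{lemma}\label{lem:gauss}
Let $\lambda=2/\sqrt{s(1+4s)}$. Every compactly supported finite signed measure $\mu$ on $V$ satisfies
\[
\Bigl\|\int\omega_s(\xi)\,d\mu(\xi)\Bigr\|_1^2\le\iint e^{\lambda\langle\xi,\xi'\rangle}\,d\mu(\xi)\,d\mu(\xi').
\]
\end{lemma}

The proof is in Appendix~\ref{app:gauss}. If the vector $\xi+\sqrt sG$ were revealed classically, the corresponding bound would have $\lambda=1/s$. The improvement to $2/\sqrt s$ for small $s$ is what makes our bounds for mixed states tight.

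\begin{lemma}\label{lem:one}
Let $\nu_0,\nu_1$ be finitely supported probability measures on $\R^k$ with the same moments up to degree $K\ge1$. Put $M_2=\int|z|^2\,d(\nu_0+\nu_1)$.
\begin{enumerate}
\item[(a)] If $A\ge1$ and $N|z|^2\le A^2$ on both supports, then
\[
\Bigl\|\int\Phi(\sqrt Nz)\,d(\nu_0-\nu_1)\Bigr\|_1\le2^{-K}e^{12A^2}NM_2 .
\]
\item[(b)] In the quantum setting, let $v$ be a uniformly random unit vector in a subspace of $\C^n$ of dimension at least $d$. If $W\ge2N/(d\sqrt s)$ and $W|z|^2\le1/4$ on both supports, then
\[
\Bigl\|\E_v\int\omega_s(\sqrt N\,z\otimes vv^\dagger)\,d(\nu_0-\nu_1)\Bigr\|_1\le2^{2-K}WM_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real $\alpha$, expand
\[
\Phi(\alpha)=e^{-|\alpha|^2}\sum_{l,l'}\frac{\ket{\alpha^{\otimes l}}\bra{\alpha^{\otimes l'}}}{\sqrt{l!\,l'!}}
\]
into homogeneous polynomials in $\alpha$. The part of degree $j$ has trace norm at most $c_j|\alpha|^j$, where
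\[
\sum_jc_ju^j=e^{u^2}\Bigl(\sum_l u^l/\sqrt{l!}\Bigr)^2\le2e^{3u^2}.
\]
The last step is Cauchy--Schwarz with weights $2^{-l}$. Degrees up to $K$ cancel in the integral. For $|\alpha|\le A$, the remaining degrees contribute at most
\[
|\alpha|^2\sum_{j>K}c_jA^j\le|\alpha|^2\,2^{-K-1}\sum_jc_j(2A)^j\le|\alpha|^2\,2^{-K}e^{12A^2}.
\]
Take $\alpha=\sqrt Nz$ and integrate against $\nu_0+\nu_1$.

(b) We have $\langle z\otimes vv^\dagger,z'\otimes v'v'^\dagger\rangle=\langle z,z'\rangle|\langle v,v'\rangle|^2$. For independent uniform unit vectors in dimension $d'\ge d$,
\[
\E|\langle v,v'\rangle|^{2j}=\binom{d'+j-1}{j}^{-1}\le\frac{j!}{d^j}.
\]
Expand the exponential in Lemma~\ref{lem:gauss}, and use $\lambda N/d\le W$. The square of the left side of (b) is at most
\[
\sum_{j\ge0}W^j\Bigl\|\int z^{\otimes j}\,d(\nu_0-\nu_1)\Bigr\|^2 .
\]
The terms with $j\le K$ vanish. So the left side of (b) is at most
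\[
\sum_{j>K}\int(W|z|^2)^{j/2}\,d(\nu_0+\nu_1)\le WM_2\sum_{j>K}2^{2-j}=2^{2-K}WM_2.\qedhere
\]
\end{proof}

\subsection{Correcting moments and resampling}

\begin{lemma}\label{lem:correct}
Let $\mu$ be a finitely supported signed measure on $\R^k$ whose moments of degree $j$ have absolute value at most $\Delta_j$. For all $R>0$ and $K\ge1$ there is a finitely supported signed measure $\kappa$ on $[0,R]^k$ that has the same moments as $\mu$ up to degree $K$, and satisfies
\[
\|\kappa\|\le\sum_{j=0}^K\Delta_j\,(2kK^2/R)^j .
\]
\end{lemma}

\begin{proof}
Give the polynomials of degree at most $K$ the supremum norm on $[0,R]^k$. By Markov's inequality for polynomials, each partial derivative is an operator of norm at most $2K^2/R$ on this space. So in a polynomial of norm one, each of the at most $k^j$ coefficients of degree $j$ has absolute value at most $(2K^2/R)^j$. The functional $P\mapsto\int P\,d\mu$ therefore has norm at most the stated sum. The space is finite-dimensional, so its dual unit ball is the convex hull of the point evaluations and their negatives. This gives $\kappa$.
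\end{proof}

\begin{lemma}\label{lem:resample}
Let $z_1,\dots,z_m\in\R^k$ satisfy $|z_i|\le r$ and $\sum_i|z_i|^2=O(1)$. Let $Z_1,\dots,Z_m$ be independent uniform draws from this list. For $0<\theta<1$,
\[
\E\min_{\pi\in S_m}\sum_i|Z_{\pi(i)}-z_i|^2=O(\theta^2+r\theta^{-k}).
\]
\end{lemma}

\begin{proof}
For $j\ge0$, divide the shell $2^{-j-1}r<|z|\le2^{-j}r$ into $O(\theta^{-k})$ cells $Q$ of diameter at most $\theta r_Q$, where $r_Q=2^{-j}r$. Let $\{0\}$ be one more cell, with $r_Q=0$. Suppose that $Q$ contains $n_Q$ of the $z_i$ and $N_Q$ of the $Z_i$.

Match as many points as possible inside each cell. This costs at most $4\theta^2\sum_i|z_i|^2$. Matching the rest arbitrarily costs at most $2\sum_Q|N_Q-n_Q|r_Q^2$. The variable $N_Q$ is binomial with mean $n_Q$, so $\E|N_Q-n_Q|\le\sqrt{n_Q}$. Also $n_Qr_Q^2=O(1)$. The second cost therefore has expectation $O(\sum_Qr_Q)=O(r\theta^{-k})$.
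\end{proof}

\subsection{Proof of the blindness lemma}

Let $x,y$ be the two amplitude lists, ordered as in \eqref{eq:heavy}, and suppose that the algorithm exists. Take $N$ from Lemma~\ref{lem:coherent}. Put $W=N$ in the classical setting and $W=2\sqrt N\delta^{-3/2}$ in the quantum setting. For a large constant $K_0=K_0(k)$, set
\[
K=\lceil\log W\rceil+K_0,\qquad r=\sqrt\beta/\delta,\qquad R=K^6r/\delta .
\]
The implicit constants in Steps 1--4 do not depend on $c$ or $C$. We first choose $c$ small enough for those steps. Then $K$, $1/\delta$ and $WT^{-2/\chi}$ are bounded by fixed powers of $L\ge2$. So we can choose $C$ large enough that
\begin{equation}\label{eq:params}
r\le\delta^{1+k/2}\qquad\text{and}\qquad kR^2W\le1/4 .
\end{equation}

If $\beta n\le\delta$, then $\sum_i|x_i-y_i|^2\le\delta^2+2\beta n\le3\delta$. By \eqref{eq:holevo} the two orbits are $\epsilon$-close, which is already a contradiction. So assume $\beta n>\delta$, that is,
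\begin{equation}\label{eq:room}
1\le1/r^2<\delta n .
\end{equation}
Put $d=\lceil\delta n\rceil\le2\delta n$.

\parahead{Step 1: making room and matching first moments.}
Let $B$ be the set of indices with $\max(|x_i|,|y_i|)>r$. Then $|B|\le2k/r^2\le n/4$ and $\sum_{B}|x_i-y_i|^2\le\delta^2$. Let $F$ consist of the $2d$ indices outside $B$ with the smallest values of $|x_i|^2+|y_i|^2$. These values sum to $O(\delta)$. Let $S$ be the set of remaining indices, so that $|S|\ge n/2$.

By \eqref{eq:moments} and Cauchy--Schwarz on $B$ and $F$, the vector $g=\sum_{S}(x_i-y_i)$ has norm $O(\delta\sqrt n)$. In the same way, the second moments of the two lists over $S$ differ by $O(\delta)$. Write $g=g^+-g^-$ for the coordinatewise positive and negative parts. Modify the lists as follows:
\begin{itemize}
\item on $B$, replace $y_i$ by $x_i$;
\item on $F$, replace both $x_i$ and $y_i$ by $0$;
\item on $S$, add $g^-/|S|$ to every $x_i$ and $g^+/|S|$ to every $y_i$.
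\end{itemize}
The last change has size $O(\delta/\sqrt n)\le r$ in each entry, and $\ell_2$ norm $O(\delta)$ in total. Each list remains nonnegative and has moved by $O(\sqrt\delta)$ in $\ell_2$.

For the modified lists, put $\mu_0=\sum_S\mathbf 1_{x_i}$ and $\mu_1=\sum_S\mathbf 1_{y_i}$. These measures are supported in $|z|\le2r$. Their moments of degrees zero and one agree, and their moments of degree two differ by $O(\delta)$.

\parahead{Step 2: matching higher moments.}
Apply Lemma~\ref{lem:correct} to $\mu_1-\mu_0$, with degree $2$ and side length $r$. We obtain $\kappa'$ on $[0,r]^k$ with $\|\kappa'\|=O(\delta/r^2)$. The measure $\mu_1-\mu_0-\kappa'$ has vanishing moments up to degree two. Its moments of degree $j\ge3$ are $O((2r)^{j-2})$. Apply the lemma to this measure, with degree $K$ and side length $R$. We obtain $\kappa''$ on $[0,R]^k$ with
\[
\|\kappa''\|=O\Bigl(\sum_{j\ge3}(2r)^{j-2}(2kK^2/R)^j\Bigr)=O(rK^6/R^3)=O(\delta/R^2).
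\]
Write $\kappa'+\kappa''=\kappa_0-\kappa_1$ for the positive and negative parts. For $b\in\{0,1\}$, using \eqref{eq:room},
\[
\int|z|^2\,d\kappa_b=O(\delta),\qquad \|\kappa_b\|=O(\delta/r^2)=O(\delta^2n)\le d .
\]
Put $m=|S|+d$ and
\[
\nu_b=\frac1m\bigl(\mu_b+\kappa_b+(d-\|\kappa_b\|)\mathbf 1_0\bigr).
\]
These are probability measures on $[0,R]^k$ with the same moments up to degree $K$. They satisfy $m\int|z|^2\,d\nu_b=O(1)$.

\parahead{Step 3: the two ensembles.}
Under hypothesis $b$, form a list $Z_1,\dots,Z_n$ from the common entries on $B$, from $m$ independent draws of $\nu_b$, and from $d$ zeros. Replacing the draws that come from $\kappa_b$ by zero changes the list by $O(\delta)$ in expected squared $\ell_2$ norm. After that replacement, the draws are uniform from the list made of the entries on $S$ and $d$ zeros. Apply Lemma~\ref{lem:resample} with $\theta=\sqrt\delta$, and use \eqref{eq:params}. It follows that the expected squared distance from $Z$ to the nearest reordering of the original list is $O(\delta)$. Here the original list is $x$ for $b=0$ and $y$ for $b=1$.

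In the classical setting let $X=\sum_iZ_i\otimes\ket i\bra i$. In the quantum setting let
\[
X=\sum_iZ_i\otimes v_iv_i^\dagger+\frac{\sqrt\delta}{n}\bigl(G+C_0\sqrt n\,(I,\dots,I)\bigr),
\]
where $(v_i)$ is an independent Haar-random orthonormal basis and $G$ is an independent standard Gaussian in $V$. Each $G_a$ is a GUE matrix, with expected operator norm $O(\sqrt n)$. For a suitable $C_0=C_0(k)$, the added term is therefore positive semidefinite in every component with probability $0.99$. Its expected squared norm is $O(\delta)$.

By Markov's inequality, with probability at least $0.98$ the tuple $X$ is positive semidefinite and lies within $O(\sqrt\delta)$ of the tuple of square roots of a point in the appropriate orbit. For small $c$, it is then admissible, and $\rho(X)$ is $\epsilon$-close to that orbit by \eqref{eq:holevo}.

Let $\Sigma_b=\E\,\Phi(\sqrt NX)$ under hypothesis $b$. The measurement of Lemma~\ref{lem:coherent} accepts $\Sigma_0$ with probability at least $2/3-0.03$, and accepts $\Sigma_1$ with probability at most $1/3+0.03$. Hence
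\begin{equation}\label{eq:far}
\|\Sigma_0-\Sigma_1\|_1\ge1/2 .
\end{equation}

\parahead{Step 4: the hybrid argument.}
Change the laws of the $m$ draws from $\nu_0$ to $\nu_1$, one at a time. By \eqref{eq:params}, $W|z|^2\le1/4$ on both supports. In the classical setting the coherent state is a product over the labels, so Lemma~\ref{lem:one}(a) with $A=1$ bounds each step.

In the quantum setting, consider the step that changes $Z_j$. Condition on all other $Z_i$, and on all basis vectors except $v_j$ and the $d$ vectors attached to the fixed zeros. Those $d$ vectors do not occur in $X$, and $v_j$ is now uniform in a subspace of dimension $d+1$. For a fixed $\xi_0\in V$,
\[
\sqrt NX=\xi_0+\sqrt N\,Z_j\otimes v_jv_j^\dagger+\sqrt s\,G,\qquad s=N\delta/n^2 .
\]
Displacement by $\xi_0$ preserves trace norms, and $2N/(d\sqrt s)\le2\sqrt N\delta^{-3/2}=W$. So Lemma~\ref{lem:one}(b) bounds the step.

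In both settings, summing over the steps gives
\[
\|\Sigma_0-\Sigma_1\|_1=O\Bigl(2^{-K}W\,m\int|z|^2\,d(\nu_0+\nu_1)\Bigr)=O(2^{-K_0}).
\]
For large $K_0$ this contradicts \eqref{eq:far}, and Lemma~\ref{lem:blind} follows. \qed

\section{Additive estimation of Shannon entropy}

We now prove Theorem~\ref{thm:add}. In this section entropy is measured in nats, $\Lambda=\ln n$, and $n$ is sufficiently large. The advantage has a simple source. Classical samples give unbiased estimates of polynomials in $p_i$, while quantum samples give estimates of polynomials in $\sqrt{p_i}$. On $[0,1]$, degree $K$ approximates $x\ln x$ only to within order $K^{-2}$, but approximates $x^2\ln x$ to within $O(K^{-4})$.

\subsection{The estimator}

Let $N=Cn/(\epsilon\Lambda^3)$ for a large constant $C$. Then $n/\Lambda^3\le N\le n^{5/4}$. Take a Poisson number of copies with mean $N$, and give up in the unlikely event that it exceeds $2N$. We may regard the copies as a coherent state with an unknown global phase $\phi$. Split it into three copies of $\Phi(e^{\mathrm i\phi}\alpha)$, where $\alpha_i=\sqrt{Np_i/3}$.

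\parahead{Recovering the phase.}
Heterodyne the first copy. For $j=2,3$, let $V_j$ be the sum of the $j$th powers of the outcomes, and put $s_j=\sum_i\alpha_i^j$. Then $V_j$ has mean $e^{\mathrm ij\phi}s_j$ and variance $O(n+\sum_i\alpha_i^{2j-2})$. We have
\[
s_2=N/3,\qquad s_3\ge s_2^{3/2}/\sqrt n\ge n^{1-o(1)},\qquad \sum_i\alpha_i^4\le s_3^{4/3}.
\]
So both relative standard deviations are at most $n^{-1/3+o(1)}$. With probability $1-o(1)$, the angle $\hat\phi=\arg(V_3/V_2)$ is within $n^{-1/4}$ of $\phi$. Fix such a pair $\phi,\hat\phi$.

Homodyne the other two copies at angle $\hat\phi$. This gives independent variables $Y_i,Y_i'\sim\mathcal N(t_i,1)$, where
\[
t_i=\sqrt{M'p_i},\qquad M'=M(1-O(n^{-1/2})),\qquad M=4N/3 .
\]
Let $f(t)=t^2\ln t^2$. Since $\sum_if(t_i)=M'(\ln M'-H(p))$, we have
\begin{equation}\label{eq:Hf}
H(p)=\ln M-\frac1M\sum_if(t_i)+o(\epsilon).
\end{equation}

\parahead{Small amplitudes.}
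For $x=\sin^2(\psi/2)$ we have $\ln x=-2\ln2-2\sum_{j\ge1}\cos(j\psi)/j$. Multiplication by $x^2$ takes a fourth difference of the Fourier coefficients, up to a constant factor. So the coefficient of $\cos(j\psi)$ in $x^2\ln x$ is $O(j^{-5})$. Moreover, $\cos(j\psi)$ is a Chebyshev polynomial in $1-2x$, and the absolute values of its coefficients in $x$ sum to at most $6^j$.

Truncate at degree $K=\lfloor\Lambda/100\rfloor$ and rescale to $[0,20\sqrt\Lambda]$. We obtain a polynomial $P(t)=\sum_{j\le K}a_j(t/(20\sqrt\Lambda))^j$ with $|a_j|\le6^K\poly(\Lambda)$ and
\[
|P(t)-f(t)|=O(\Lambda/K^4)=O(\Lambda^{-3})\qquad(0\le t\le20\sqrt\Lambda).
\]
Let $Q$ be obtained from $P$ by replacing each $t^j$ with the Hermite polynomial $\mathrm{He}_j$. For $Y\sim\mathcal N(t,1)$,
\[
\E\,\mathrm{He}_j(Y)=t^j,\qquad \E\,\mathrm{He}_j(Y)^2=\sum_l\binom jl^2l!\,t^{2(j-l)}\le(t^2+j)^j .
\]
Hence $\E Q(Y)=P(t)$, and for all $t\ge0$,
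\begin{equation}\label{eq:Q}
\E Q(Y)^2\le\poly(\Lambda)\,36^K\Bigl(1+\frac{t^2}{400\Lambda}\Bigr)^K\le n^{0.04}e^{t^2/40000}.
\end{equation}

\parahead{Large amplitudes.}
Put $g=f-\frac12f''+\frac18f^{(4)}-\frac1{48}f^{(6)}$ on $[1,\infty)$, and $g=0$ elsewhere. Let $t\ge5\sqrt\Lambda$. The event $|Y-t|>t/2$ has probability at most $2e^{-t^2/8}$, and contributes $O(t^{-6})$ to the expectations below. Off this event, use Taylor's theorem and $f^{(8)}(t)=O(t^{-6})$. For $0\le j\le3$ this gives
\[
\E\bigl[f^{(2j)}(Y);\,Y\ge1\bigr]=\sum_{l=0}^{3-j}\frac{f^{(2j+2l)}(t)}{2^l\,l!}+O(t^{-6}).
\]
The derivative terms cancel in $g$, so $\E g(Y)=f(t)+O(\Lambda^{-3})$. Since $f'(t)=O(t\ln t)$, we also have $\E(g(Y)-f(t))^2=O(t^2\ln^2t)$.

\parahead{Combining the estimates.}
Estimate $f(t_i)$ by $Q(Y_i)$ if $Y_i'\le10\sqrt\Lambda$, and by $g(Y_i)$ otherwise. Both choices have bias $O(\Lambda^{-3})$ when $5\sqrt\Lambda\le t_i\le20\sqrt\Lambda$. Below this range, $g$ is chosen with probability at most $n^{-12}$, and its mean squared error is $\poly(\Lambda)$. Above this range, $Q$ is chosen with probability at most $e^{-t_i^2/8}$, and \eqref{eq:Q} applies. In either case the wrong choice adds $O(n^{-10})$ to the bias and to the mean squared error.

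Thus each term has bias $O(\Lambda^{-3})$ and variance $O(n^{0.05}+t_i^2\Lambda^2)$. The terms are independent, so their sum has bias $O(n/\Lambda^3)$ and variance $O(n^{1.05}+M\Lambda^2)=o(n^2/\Lambda^6)$. By \eqref{eq:Hf}, the error in the entropy is $O(\epsilon/C)+o(\epsilon)$ with probability $1-o(1)$. This proves the upper bound.

\subsection{The matching lower bound}

\parahead{Two variables with equal moments.}
Now let $K=\lceil6\Lambda\rceil$, and define
\[
\mathcal T=\{j^2:0\le j\le K\}\cup\{2,3,5\},\qquad
D(z)=z\prod_{t\in\mathcal T\setminus\{0\}}(1-z/t),\qquad w_t=\frac1{D'(t)} .
\]
Partial fractions give $\sum_tw_t/(z-t)=1/D(z)$. Consequently $\sum_tw_tP(t)=0$ for every polynomial $P$ of degree at most $K$.

We have $w_0=1$. For $1\le j\le K$,
\[
\prod_{1\le l\le K,\ l\ne j}|1-j^2/l^2|=\frac{(K+j)!\,(K-j)!}{2\,K!^2}\ge\frac12 .
\]
The three extra nodes contribute a factor $\Omega(j^6)$ to $|D'(j^2)|$, so $|w_{j^2}|=O(j^{-6})$. The weights at $2,3,5$ are $O(1)$, because the product $\prod_{l\ge1}(1-t/l^2)=\sin(\pi\sqrt t)/(\pi\sqrt t)$ is nonzero there. Hence $\sum_t|w_t|(1+t^2)=O(1)$.

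Next use the identities
\[
t^2\ln t=\int_0^\infty\Bigl(\frac{t^2}{1+u}-\frac{t^2}{t+u}\Bigr)du,\qquad \frac{t^2}{t+u}=t-u+\frac{u^2}{t+u}.
\]
Since $\sum_{t\ne0}1/t<3$, they give
\[
-\sum_tw_t\,t^2\ln t=\int_0^\infty\frac{u\,du}{\prod_{t\ne0}(1+u/t)}\ge\int_0^\infty ue^{-3u}\,du=\frac19 .
\]
Normalise the positive and negative parts of $w$. We obtain two laws on $[0,K^2]$ with the same moments up to degree $K$. Their common second moment $m_2$ is $O(1)$. Their expectations of $t^2\ln t$ differ by at least an absolute constant $c_1>0$.

\parahead{The hard distributions.}
Put $\eta=2\epsilon/c_1$, and choose $\epsilon_0$ so that $m_2\eta\le1/2$. Draw $t_1,\dots,t_{n-1}$ independently from one of the two laws, and set
\[
Z_i=t_i\sqrt{\eta/(n-1)}\quad(i<n),\qquad Z_n=\sqrt{1-m_2\eta},\qquad p_i=Z_i^2/\|Z\|^2 .
\]
Then $H(p)=J/\|Z\|^2+\ln\|Z\|^2$, where $J=\sum_iZ_i^2\ln(1/Z_i^2)$. The variable $\|Z\|^2$ has mean $1$. The means of $J$ under the two laws are $O(\Lambda)$, and they differ by at least $2\eta c_1=4\epsilon$. Both variables have standard deviation $\epsilon\poly(\Lambda)/\sqrt n$. So with probability $1-o(1)$, $H(p)$ is within $o(\epsilon)$ of $\E J$. An $\epsilon$-additive estimator therefore tells the two laws apart.

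Let $N=(n-1)/(24\eta K^3)$, so that $NZ_i^2\le K/24$ for $i<n$. Apply Lemma~\ref{lem:one}(a) with $A^2=K/24$ to each of these coordinates. The two averages of $\Phi(\sqrt NZ)$ differ in trace norm by at most
\[
2^{-K}e^{K/2}\cdot2Nm_2\eta=O(ne^{-0.19K})=o(1).
\]
With probability $1-o(1)$, counting particles in this state yields at least $N/2$ quantum samples of $p$. Hence $N/2=\Omega(n/(\epsilon\Lambda^3))$ copies do not suffice. This completes the proof of Theorem~\ref{thm:add}. \qed

\section{Conclusions and outlook}

A tolerant symmetric algorithm with quantum samples sees two things: the large probabilities or eigenvalues, and the overlap matrix. Purified queries already reveal the first. This explains why uniformity testing becomes easy when the garbage is removed, while entropy estimation gains at most polylogarithmic factors.

Three questions remain. First, Theorem~\ref{thm:main} does not cover sets of noncommuting tuples, because our hybrid argument changes one common eigenvector at a time. It would be interesting to know whether the overlap matrix is the only advantage there too. Second, we have not determined the logarithmic factors for garbage-free queries, or for copies of a canonical purification. Theorem~\ref{thm:add} suggests that they may differ from those for purified access. Third, our lower bounds do not allow an additional oracle that evaluates $p_i$. For subset states, such combined access was studied in \cite{AKKT20}.

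\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We bound the trace norm by a weighted Hilbert--Schmidt norm, as is done for the quantum chi-square divergence in \cite{TKR10}, and compute that norm exactly.

\parahead{One mode.}
Realise the one-mode Fock space as $L^2(\R)$, so that the coherent state with real amplitude $\xi$ has wavefunction $(2/\pi)^{1/4}e^{-(u-\xi)^2}$. For $0<q<1$, let $\vartheta_q=(1-q)\sum_jq^j\ket j\bra j$ be the thermal state, and let $\vartheta_q(\zeta)$ be its displacement by $\zeta\in\R$. Put $b=(1+q)/(1-q)$. By Mehler's formula, $\vartheta_q(\zeta)$ has integral kernel
\[
\sqrt{\frac2{\pi b}}\exp\Bigl(-\frac b2(u-u')^2-\frac2b\Bigl(\frac{u+u'}2-\zeta\Bigr)^2\Bigr).
\]
A Gaussian integral then gives
\begin{equation}\label{eq:trace}
\Tr\vartheta_q(\zeta)\vartheta_q(\zeta')=\frac{1-q}{1+q}\exp\Bigl(-\frac{1-q}{1+q}(\zeta-\zeta')^2\Bigr).
\end{equation}

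Now choose $q$ so that $b=\sqrt{1+4s}$. Averaging over the noise shows that $\omega_s(\xi)$ has kernel
\[
\sqrt{\frac2\pi}\,\frac1b\exp\Bigl(-\frac12(u-u')^2-\frac2{b^2}\Bigl(\frac{u+u'}2-\xi\Bigr)^2\Bigr).
\]
The unitary dilation $\psi(u)\mapsto b^{1/4}\psi(\sqrt b\,u)$ therefore turns $\omega_s(\xi)$ into $\vartheta_q(\xi/\sqrt b)$, for every $\xi$.

Put $r=\sqrt q$ and $h=(1-q)/r$. Then $h=2/\sqrt{b^2-1}=1/\sqrt s$. Define
\[
M(\zeta)=\sqrt{\frac{1+r}{1-r}}\;e^{h\zeta^2}\;\vartheta_r\Bigl(\frac{1+r}{\sqrt r}\,\zeta\Bigr).
\]
We claim that
\begin{equation}\label{eq:factor}
\vartheta_q(\zeta)=\vartheta_q^{1/4}M(\zeta)\,\vartheta_q^{1/4},\qquad \Tr M(\zeta)M(\zeta')=e^{2h\zeta\zeta'} .
\end{equation}
The second identity follows from \eqref{eq:trace} with $r$ in place of $q$. For the first, use the vectors $e_u=\sum_ju^j\ket j/\sqrt{j!}$ with $u\in\R$, whose span is dense. Displacement by $-\zeta$ maps $e_u$ to $e^{u\zeta-\zeta^2/2}e_{u-\zeta}$. Therefore
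\[
\langle e_u,\vartheta_q(\zeta)e_{u'}\rangle=(1-q)\exp\bigl(quu'+(1-q)\zeta(u+u')-(1-q)\zeta^2\bigr).
\]
Also $\vartheta_q^{1/4}e_u=(1-q)^{1/4}e_{\sqrt r\,u}$. Apply the last display with parameter $r$ to evaluate the same matrix element of $\vartheta_q^{1/4}M(\zeta)\vartheta_q^{1/4}$. The prefactor is $1-q$, and the exponent is
\[
r^2uu'+(1-r^2)\zeta(u+u')+h\zeta^2-h(1+r)\zeta^2 .
\]
Since $r^2=q$ and $hr=1-q$, the two matrix elements agree. This proves \eqref{eq:factor}.

\parahead{All modes.}
Take tensor products over an orthonormal basis of $V$. After one fixed unitary, we have $\omega_s(\xi)=\vartheta^{1/4}M_\xi\vartheta^{1/4}$, where $\vartheta$ is a density operator and the $M_\xi$ are Hermitian. Moreover,
\[
\Tr M_\xi M_{\xi'}=e^{(2h/b)\langle\xi,\xi'\rangle}=e^{\lambda\langle\xi,\xi'\rangle}.
\]
By H\"older's inequality and $\|\vartheta^{1/4}\|_4=1$,
\[
\Bigl\|\int\omega_s(\xi)\,d\mu\Bigr\|_1^2\le\Bigl\|\int M_\xi\,d\mu\Bigr\|_2^2=\iint e^{\lambda\langle\xi,\xi'\rangle}\,d\mu(\xi)\,d\mu(\xi'),
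\]
as required. \qed

\end{document}
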